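# Sharp Limits on the Efficiency of Causal Excursion Effect Estimation under Omitted Moderation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal excursion effect estimator of Cheng, Bell and Qian weights each decision point of a micro-randomized trial by an inverse variance and ignores dependence across decision points. We determine how much efficiency this can lose, and how much of the loss any estimator can avoid. We assume bounded outcomes, known randomization probabilities, a correct effect model with identity or log link, and correct nuisance functions. Suppose that omitted effect moderation accounts for at most a fraction $r_t\in(0,1)$ of the variance of the $t$-th estimating function given the moderators, and let $\Pi=\prod_{t=2}^T(1-r_t)$. With nonrandom moderators, the worst-case efficiency relative to the semiparametric bound is exactly $\Pi$. With random moderators it is given by an explicit recursion. This second value is unchanged under the two working assumptions of Cheng, Bell and Qian, so their efficiency theorem needs a stronger hypothesis. For random moderators and $T\ge3$, discounting later decision points gives a strictly better guarantee, which is at least $\Pi/(2-\sqrt\Pi)^2$. Finally, we prove an asymptotic minimax lower bound for the identity link, over classes without smoothness restrictions. It shows that no estimator improves on $\Pi$ for the marginal effect, or on the discounted guarantee with random moderators.

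## 1. Introduction

A micro-randomized trial (MRT) evaluates a digital intervention by randomizing each participant at many decision points (Klasnja et al., 2015). Its usual target is the causal excursion effect (CEE), which compares treating with not treating at one decision point (Boruvka et al., 2018; Qian et al., 2021). The analyst conditions on a few moderators and averages over the rest of the history. Some effect moderation is therefore omitted by design.

Cheng, Bell and Qian (2026), henceforth CBQ, proposed a two-stage CEE estimator that combines outcome regression with inverse variance weights. It remains valid when the nuisance models are wrong. CBQ state that it is semiparametrically efficient under two working assumptions on serial dependence, and they leave the general case open. They also give an example with carryover in which it is about 3% less efficient than an unadjusted estimator. These results do not say how far from efficient the estimator can be.

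We answer this question in terms of the share of variance due to omitted moderation. Theorem 1 gives the exact worst-case efficiency for every trial length and every sequence of shares, with no further restriction on carryover or serial dependence. The loss compounds over decision points, so a fixed share can make the efficiency exponentially small in the trial length. Theorem 2 gives a closed-form change of weights that improves the guarantee when the moderators are random. Theorem 3 is a matching minimax lower bound over all estimators. In this worst-case sense, the CBQ estimator cannot be improved for the marginal effect, and with random moderators it can be improved by exactly the amount that discounting achieves.

Efficiency bounds for conditional moment restrictions were derived by Chamberlain (1992) for nested conditioning variables and by Hristache and Patilea (2011) for non-nested ones. We use a version of the latter characterization as a tool. Qian et al. (2021) studied efficient estimation of the effect conditional on the full history, and Shi and Dempsey (2023) improved CEE estimators through flexible outcome regression. The classical bounds on the inefficiency of least squares use Kantorovich-type inequalities and depend on the eigenvalues of the error covariance (Bloomfield and Watson, 1975; Knott, 1975). Here the covariance is an operator on spaces of moderator functions and treatment scores, and we find its extreme spectrum from the sequential structure of the trial. To our knowledge, the resulting guarantees, optimal weights and minimax constants are new. Other borrowed ideas are credited where they are used.

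Section 2 fixes notation. Section 3 gives the worst-case efficiencies and the discounted estimator, and Section 4 gives the lower bound for all estimators. Section 5 contains examples, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2. Notation and Definition

### 2.1. MRT Data and the CEE Model

We observe $n$ independent copies of $O=(X_1,A_1,Y_2,\dots,X_T,A_T,Y_{T+1})\sim P$, where $T\ge2$. Let $H_t$ be everything observed before the binary treatment $A_t$. It includes an availability indicator $I_t$, and $A_t=0$ when $I_t=0$. The probabilities $p_t=P(A_t=1\mid H_t)$ are known. The moderator $S_t$ is a function of $H_t$, and $\mu_t(H_t,a)=E(Y_{t+1}\mid H_t,A_t=a)$. We write $\|\cdot\|$ for the $L_2(P)$ norm.

For $g$ equal to the identity or the logarithm, the CEE model is

$$
g[E\{\mu_t(H_t,1)\mid S_t,I_t=1\}]-g[E\{\mu_t(H_t,0)\mid S_t,I_t=1\}]=\gamma_t(S_t;\beta^\star),\qquad 1\le t\le T. \tag{1}
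$$

The statistical model consists of all laws with the given $p_t$ that satisfy (1) for some $\beta^\star\in\mathbb R^d$.

Let $U_t(\beta)=Y_{t+1}-A_t\gamma_t(S_t;\beta)$ for the identity link and $U_t(\beta)=Y_{t+1}e^{-A_t\gamma_t(S_t;\beta)}$ for the log link. Let $W_t=(A_t-p_t)/\{p_t(1-p_t)\}$ if $I_t=1$, and $W_t=0$ otherwise. Define

$$
R_t(\beta)=W_t\big[U_t(\beta)-(1-p_t)E\{U_t(\beta)\mid H_t,A_t=1\}-p_tE\{U_t(\beta)\mid H_t,A_t=0\}\big].
$$

Equation (1) is equivalent to $E\{W_tU_t(\beta^\star)\mid S_t\}=0$ (CBQ, Lemma A.1). Since $E(W_t\mid H_t)=0$, it is also equivalent to $E\{R_t(\beta^\star)\mid S_t\}=0$. This remains true if the two inner expectations are computed under a different law. Put

$$
R_t=R_t(\beta^\star),\qquad \sigma_t^2=E(R_t^2\mid S_t),\qquad D_t=-E\{\partial_\beta R_t(\beta^\star)\mid S_t\}.
$$

With $\phi_t=R_t\,\partial_\beta\gamma_t(S_t;\beta^\star)$, the working assumptions of CBQ are that, for all $u<t$,

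$$
\text{(WA-1)}\quad \{S_t,I_t,A_t,p_t,Y_{t+1}\}\perp A_u\mid H_u,\qquad\qquad \text{(WA-2)}\quad E(\phi_t\phi_u^\top)=0 .
$$

### 2.2. Omitted Moderation

Write $R_t=\Delta_t+e_t$, where $\Delta_t=E(R_t\mid H_t,A_t)$. Evaluating at $A_t=1$ and at $A_t=0$ gives the same expression:

$$
\Delta_t=\begin{cases} I_t\{\mu_t(H_t,1)-\mu_t(H_t,0)-\gamma_t(S_t;\beta^\star)\}&\text{for the identity link,}\\ I_t\{e^{-\gamma_t(S_t;\beta^\star)}\mu_t(H_t,1)-\mu_t(H_t,0)\}&\text{for the log link.}\end{cases}
$$

Thus $\Delta_t$ is a function of $H_t$ alone. It is the effect moderation that $S_t$ does not capture.

**Assumption 1.** The following hold, with constants that may depend on $P$.

1. The outcomes are bounded, and $p_t$ is bounded away from 0 and 1 on $\{I_t=1\}$.
2. Near $\beta^\star$, the function $\gamma_t(s;\cdot)$ and its first two derivatives exist and are bounded uniformly in $s$.
3. $E(e_t^2\mid S_t)$ is bounded away from 0, and $\sum_tE(D_tD_t^\top)$ is nonsingular.

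Fix $r_2,\dots,r_T\in(0,1)$. By a trial we mean a law $P$ together with its design, link, moderators and CEE model. Let $\mathcal P(r)$ be the class of trials that satisfy (1), Assumption 1 and

$$
E(\Delta_t^2\mid S_t)\le r_t\,\sigma_t^2\quad\text{almost surely},\qquad 2\le t\le T. \tag{2}
$$

No such condition is placed on $\Delta_1$. Let $\mathcal P_0(r)$ be the subclass with nonrandom $S_t$. It covers the marginal effect and moderation by time. Set

$$
\Pi_0=\Pi_1=1,\qquad \Pi_t=\prod_{u=2}^t(1-r_u),\qquad \Pi=\Pi_T .
$$

### 2.3. Estimators and Their Efficiency

For $\omega\in(0,\infty)^T$, let $\hat\beta_\omega$ solve

$$
\mathbb P_n\sum_{t=1}^T\omega_t\,\sigma_t^{-2}D_tR_t(\beta)=0,
$$

where $\mathbb P_n$ is the sample average. The choice $\omega=\mathbf 1=(1,\dots,1)$ gives the CBQ estimator with the true nuisance functions, in the scalar form of their Appendix F. Under the conditions of their Theorem 3.5, consistent nuisance estimates give the same limiting distribution. For $\ell\ne0$, the influence function of $\ell^\top\hat\beta_\omega$ is

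$$
\psi_\omega=\sum_t\nu_t^\omega R_t,\qquad \nu_t^\omega=\omega_t\sigma_t^{-2}D_t^\top J_\omega^{-1}\ell,\qquad J_\omega=\sum_t\omega_tE(\sigma_t^{-2}D_tD_t^\top).
$$

Let $V_\omega(\ell)=\|\psi_\omega\|^2$. Let $V_{\rm eff}(\ell)$ be the semiparametric variance bound for $\ell^\top\beta^\star$, that is, the supremum of the Cramér–Rao bounds over regular parametric submodels. We omit $\ell$ when $d=1$ and $\ell=1$. The efficiency of $\hat\beta_\omega$ is

$$
\operatorname{eff}_\omega(P)=\inf_{\ell\ne0}V_{\rm eff}(\ell)/V_\omega(\ell).
$$

## 3. Sharp Efficiency Guarantees

### 3.1. The Worst-Case Efficiency

Given $\omega$, put $M_1=m_1=\omega_1$. For $t\ge2$, consider the quadratic equation

$$
(\lambda-\lambda')(\lambda-\omega_t)=r_t\,\lambda'\omega_t . \tag{3}
$$

Let $M_t$ be its larger root when $\lambda'=M_{t-1}$, and let $m_t$ be its smaller root when $\lambda'=m_{t-1}$. Then $M_t>\max(M_{t-1},\omega_t)$ and $0<m_t<\min(m_{t-1},\omega_t)$. Define

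$$
K(\omega)=\frac{4M_Tm_T}{(M_T+m_T)^2}.
$$

The following theorem is proved in Appendix B.

**Theorem 1 (Exact worst-case efficiency).**

(i) *For nonrandom moderators,*

$$
\inf_{P\in\mathcal P_0(r)}\operatorname{eff}_{\mathbf 1}(P)=\prod_{t=2}^T(1-r_t).
$$

*The infimum is unchanged if we impose either one of (WA-1) and (WA-2).*

(ii) *For arbitrary moderators and every $\omega\in(0,\infty)^T$,*

$$
\inf_{P\in\mathcal P(r)}\operatorname{eff}_\omega(P)=K(\omega).
$$

*The infimum is unchanged if we impose both (WA-1) and (WA-2) and require $S_t$ to be one baseline variable with three levels.*

*In both parts we may also fix either link and require $p_t=1/2$, $I_t=1$ and $\gamma_t(S_t;\beta)=\beta$.*

**Remark 1 (Size of the guarantee).** Take the identity link and $I_t=1$. Suppose that the outcome has standard deviation at least $c$ given $(H_t,A_t)$, and that $\Delta_t$ has standard deviation at most $0.2c$. Then $Ee_t^2\ge4c^2$, so (2) holds for the marginal effect with $r_t=0.01$. With $T=30$, the CBQ estimator has efficiency at least $0.99^{29}>0.74$, whatever the carryover effects are. With $r_t=0.1$, the sharp guarantee is below $0.05$.

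**Remark 2 (The working assumptions do not imply efficiency).** Theorem 3.1 and Corollary 3.6 of CBQ assert that $\operatorname{eff}_{\mathbf 1}=1$ under (WA-1) and (WA-2). Part (ii) shows that this fails for random moderators. Section 5.1 gives a counterexample with two decision points.

The difficulty is that (WA-2) makes $\phi_t$ and $\phi_u$ uncorrelated, but need not do so after they are multiplied by functions of the moderators. The assertion becomes true if (WA-2) is strengthened to $E(R_tR_u\mid S_t,S_u)=0$. Under this condition and (WA-1), the summands in (7) below are orthogonal, and $\psi_{\mathbf 1}$ has the smallest norm. The asymptotic normality and robustness results of CBQ do not use the working assumptions.

### 3.2. A Discounted Estimator

Theorem 1(ii) allows us to optimize the guarantee over $\omega$. Define $z_1=1$ and

$$
z_t=\frac{h_t(z_{t-1})}{\sqrt{1-r_t}},\qquad h_t(z)=\frac{z+1+\sqrt{(z-1)^2+4r_tz}}2 .
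$$

The next two results are proved in Appendix C.

**Theorem 2 (Optimal discounting).** *Up to a common positive factor, the unique maximizer of $K(\omega)$ is*

$$
\omega_t^\star=\sqrt{\Pi_{t-1}},\qquad 1\le t\le T .
$$

*Its value satisfies*

$$
K^\star:=K(\omega^\star)=\frac4{(z_T+z_T^{-1})^2}\ \ge\ \frac{\Pi}{(2-\sqrt\Pi)^2}.
$$

*In particular, $K^\star>K(\mathbf 1)$ whenever $T\ge3$.*

The discounted estimator stays within the globally robust class of CBQ. A wrong choice of $r$ therefore affects its variance but not its validity.

**Proposition 1 (Many small shares).** *We always have $K(\mathbf 1)\ge\Pi^2$. Suppose that $T\to\infty$, $\max_tr_t\to0$ and $\Pi\to\pi\in(0,1)$. Then*

$$
K^\star\to\frac{\pi}{(2-\sqrt\pi)^2},\qquad K(\mathbf 1)\to\frac{4Mm}{(M+m)^2},
$$

*where $m<1<M$ are the two solutions of $\lambda e^{1-\lambda}=\pi$.*

As $\pi\to0$, we have $m\sim\pi/e$ and $M\sim\log(1/\pi)$. The two limits are then asymptotic to $\pi/4$ and $4\pi/\{e\log(1/\pi)\}$, so their ratio is unbounded. For moderate $\pi$ the gain from discounting is small, as the limiting values below show.

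| CBQ, nonrandom moderators ($\pi$) | CBQ, random moderators | Discounted, random moderators |
|---|---|---|
| 0.9 | 0.814 | 0.814 |
| 0.5 | 0.293 | 0.299 |
| 0.1 | 0.031 | 0.035 |
| 0.01 | 0.0019 | 0.0028 |

## 4. A Lower Bound for All Estimators

An estimator could try to learn the dependence across decision points from the data. We show that this cannot improve the guarantees uniformly over the model.

Take the identity link, $p_t=1/2$, $I_t=1$ and $\gamma_t(S_t;\beta)=\beta$. Let the baseline covariate be $X_1=(X,B)$, uniform on $[0,1]\times\{-1,1\}$. We consider the *marginal case* $S_t=\emptyset$ and the *moderated case* $S_t=X_1$. For $v\in(0,\infty)^T$, let $\mathcal Q_v$ consist of the trials in $\mathcal P(r)$ of this form with

$$
\mu_t(H_t,1)+\mu_t(H_t,0)=0,\qquad \sigma_t^2=v_t,\qquad 1\le t\le T .
$$

On $\mathcal Q_v$, every nuisance quantity needed to compute $\hat\beta_\omega$ is known exactly. The best efficiency that can be guaranteed with $n$ participants is

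$$
\mathcal E_n(v)=\sup_{\tilde\beta}\ \inf_{P\in\mathcal Q_v}\ \frac{V_{\rm eff}}{n\,E_P(\tilde\beta-\beta^\star)^2}.
$$

Here $V_{\rm eff}$ and $\beta^\star$ are evaluated at $P$. The supremum is over all estimators. They may be biased or irregular, and they may depend on $r$ and $v$.

**Theorem 3 (Minimax efficiency).** *Let $\mathcal E^\star=\Pi$ in the marginal case and $\mathcal E^\star=K^\star$ in the moderated case. Then $\mathcal E_n(v)\ge\mathcal E^\star$ for all $n$ and $v$. This guarantee is met by $\hat\beta_{\mathbf 1}$ in the marginal case and by $\hat\beta_{\omega^\star}$ in the moderated case. Conversely,*

$$
\inf_v\ \limsup_{n\to\infty}\ \mathcal E_n(v)=\mathcal E^\star .
$$

The proof is in Appendix D. In the moderated case it uses only trials without carryover.

**Remark 3 (Uniform and pointwise efficiency).** The least favorable laws change with $n$, so Theorem 3 does not rule out estimators that are efficient at each fixed law. The proof hides the dependence behind random signs attached to a finely divided covariate, an idea taken from Robins and Ritov (1997). The exact constant comes from a property of $\omega^\star$: at these weights, the two extremal dependence structures have the same variance at every decision point.

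## 5. Examples

All our constructions have the following form. Let $I_t=1$, and let $Z_1,\dots,Z_T$ be bounded variables with $E(Z_t\mid S_t)=\beta^\star$. Let $A_t$ be a fair coin independent of $(H_t,Z_t)$, and set

$$
Y_{t+1}=(A_t-\tfrac12)Z_t . \tag{4}
$$

Then $\mu_t(H_t,a)=(a-\frac12)E(Z_t\mid H_t)$. For the identity link with $\gamma_t=\beta$, this gives

$$
R_t=Z_t-\beta^\star,\qquad D_t=1,\qquad e_t=Z_t-E(Z_t\mid H_t).
$$

If $(X_1,Z_1,\dots,Z_T)$ is independent of the coins and $S_t$ is a function of $X_1$, then there is no carryover and (WA-1) holds.

When $\beta^\star=0$, adding a large constant $c$ to all outcomes gives a trial for the log link with the same $R_t$ and $e_t$ and with $D_t=c$. Its efficiency is the same, so it suffices to treat the identity link. Throughout, $\varepsilon_1,\dots,\varepsilon_T$ are independent fair signs, independent of $X_1$ and the coins.

### 5.1. Inefficiency Under Both Working Assumptions

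Let $T=2$, let $S_1=S_2=S$ be a fair sign observed at baseline, and take

$$
Z_1=\varepsilon_1,\qquad Z_2=S\sqrt{r_2}\,\varepsilon_1+\sqrt{1-r_2}\,\varepsilon_2 .
$$

Both working assumptions hold. The CBQ estimator averages $(Z_1+Z_2)/2$ over participants and has $V_{\mathbf 1}=1/2$. Weighting participants by $1-S\sqrt{r_2}$ gives another globally robust estimator, whose asymptotic variance is $(1-r_2)/2$.

### 5.2. Exponential Loss With Uncorrelated Estimating Functions

Let $\tau$ be a fair sign independent of $\varepsilon_2,\dots,\varepsilon_T$. Put $\zeta_1=\varepsilon_1$, $\xi_2=\tau$ and, for $t\ge2$,

$$
\zeta_t=\sqrt{r_t}\,\xi_t+\sqrt{1-r_t}\,\varepsilon_t,\qquad \xi_{t+1}=\sqrt{1-r_t}\,\xi_t-\sqrt{r_t}\,\varepsilon_t . \tag{5}
$$

This is the recursion behind the feedback coding scheme of Schalkwijk and Kailath (1966). Each step is a rotation, so $\zeta_2,\dots,\zeta_T$ are orthonormal and $E\xi_t^2=1$. Also $E(\tau\xi_t)=\sqrt{\Pi_{t-1}}$, and hence

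$$
a_t:=E(\tau\zeta_t)=\sqrt{r_t\Pi_{t-1}},\qquad \sum_{t\ge2}a_t^2=1-\Pi,\qquad \Big\|\tau-\sum_{t\ge2}a_t\zeta_t\Big\|^2=\Pi . \tag{6}
$$

Take $S_t=\emptyset$ and $Z_t=\sigma_t\zeta_t$, with constants $\sigma_t>0$. If $\tau$ is a function of $H_2$, then $\xi_t$ is a function of $H_t$ and $\Delta_t=\sigma_t\sqrt{r_t}\,\xi_t$. So (2) holds with equality.

Now choose $\tau=2A_1-1$, $\sigma_t=1$ and $r_t=\rho$ for all $t$. By induction, $|\xi_t|\le2/\sqrt\rho$, so $|Y_{t+1}|\le3/2$ for every $T$. The $R_t$ are uncorrelated with unit variance, so $V_{\mathbf 1}=1/T$. In contrast, the statistic

$$
\mathbb P_n\Big\{\sum_{t\ge2}a_tW_tY_{t+1}-(2A_1-1)\Big\}\Big/\sum_{t\ge2}a_t
$$

is unbiased throughout the model, and by (6) its variance at this law is at most $(1-\rho)^{T-1}/(n\rho)$. The efficiency of the CBQ estimator is thus at most $T(1-\rho)^{T-1}/\rho$.

### 5.3. How Much Adjustment Can Harm

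Theorem 3.10 of CBQ compares their estimator with the unadjusted estimator, which solves $\mathbb P_n\sum_tW_tU_t(\beta)=0$, under the assumption of no carryover. For the marginal effect with correct nuisance functions, Theorem 1(i) gives $V_{\mathbf 1}\le V_{\rm unadj}/\Pi$ under arbitrary carryover.

This factor cannot be reduced uniformly in $T$. Given $\pi\in(0,1)$, choose $r$ so that $a_t^2=(1-\pi)/(T-1)$ for all $t\ge2$. Then $\Pi=\pi$. Use (5) with $\tau=2A_1-1$ and $\sigma_t=1$, and subtract $\frac12\sum_{t\ge2}a_t$ from $Y_2$. The shift leaves every $R_t$ unchanged. The unadjusted estimator now has influence function $T^{-1}(\sum_t\zeta_t-\tau\sum_{t\ge2}a_t)$. Therefore

$$
\frac{V_{\mathbf 1}}{V_{\rm unadj}}=\frac{T}{1+(T-1)\pi}\longrightarrow\frac1\pi\qquad(T\to\infty).
$$

## 6. Discussion

Carryover and serial correlation reduce the efficiency of the CBQ estimator only through omitted moderation. The guarantees are near one when $\sum_tr_t$ is small, and the shares are determined by the same regressions and variances that the estimator already fits. When the shares accumulate, much more precise estimators can exist at a given law, but Theorem 3 shows that no single estimator obtains these gains uniformly.

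Our results concern a correct CEE model and variances as $n\to\infty$ at fixed $T$. They do not measure the cost of estimating the nuisance functions poorly. The worst cases also range over all profiles of the variances $\sigma_t^2$. Section 5.2 shows that the exponential rate persists with equal variances, but we have not found the exact value for a prescribed profile. We have also not determined how much smoothness is needed to escape Theorem 3.

# Appendix

Appendix A writes the efficiency bound as an infimum. Appendix B proves Theorem 1, Appendix C proves Theorem 2 and Proposition 1, and Appendix D proves Theorem 3.

## A. A Variational Form of the Efficiency Bound

Let $\mathcal C=\{\sum_tc_t(H_t)W_t:c_t\in L_2\}$ be the space of treatment scores. It is closed, and the projection onto it is

$$
f\mapsto\sum_t\{E(f\mid H_t,A_t)-E(f\mid H_t)\}.
$$

For every square-integrable $\nu$, the variable $\nu(S_t)e_t$ is orthogonal to $\mathcal C$. For the terms $c_uW_u$ with $u\le t$, this follows from $E(e_t\mid H_t,A_t)=0$. For $u>t$, it follows from $E(W_u\mid H_u)=0$. Define

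$$
\mathcal G_\ell=\Big\{\sum_t\nu_t(S_t)R_t+C:\ \nu_t\in L_2,\ C\in\mathcal C,\ \sum_tE(\nu_tD_t)=\ell\Big\}. \tag{7}
$$

The next lemma is a version of Corollary 1 of Hristache and Patilea (2011). We prove it under Assumption 1, following their device of correcting bounded approximations to a score.

**Lemma 1.** *Under (1) and Assumption 1, $V_{\rm eff}(\ell)=\inf_{\psi\in\mathcal G_\ell}\|\psi\|^2$.*

*Proof.* **Step 1: Restrictions on scores.** Consider a regular submodel with score $s$ and parameter derivative $\dot\beta$. Differentiating the moment restrictions against bounded functions gives

$$
Es=0,\qquad s\perp\mathcal C,\qquad E(sR_t\mid S_t)=D_t^\top\dot\beta\quad\text{for all }t. \tag{8}
$$

Hence $E(s\psi)=\ell^\top\dot\beta$ for every $\psi\in\mathcal G_\ell$. The Cramér–Rao bound $(\ell^\top\dot\beta)^2/\|s\|^2$ is therefore at most $\|\psi\|^2$.

**Step 2: Bounded solutions of (8) are scores.** Define the operators

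$$
\mathcal R_\beta f=\big(E\{fR_t(\beta)\mid S_t\}\big)_{t\le T},\qquad \mathcal L\nu=\sum_t\nu_t(S_t)e_t .
$$

For $u>t$ we have $E(\nu_ue_uR_t\mid S_t)=0$. So $\mathcal R_{\beta^\star}\mathcal L$ is block triangular, and its $t$-th diagonal block is multiplication by $E(e_t^2\mid S_t)$. It thus has a bounded inverse in both the $L_\infty$ and the $L_2$ norms. By continuity in operator norm, $\mathcal R_\beta\mathcal L$ has a uniformly bounded inverse in $L_\infty$ for $\beta$ near $\beta^\star$.

Let $s$ be bounded and satisfy (8). Put $\beta_\delta=\beta^\star+\delta\dot\beta$ and

$$
f_\delta=1+\delta s-\mathcal L(\mathcal R_{\beta_\delta}\mathcal L)^{-1}\mathcal R_{\beta_\delta}(1+\delta s).
$$

By (8), $\mathcal R_{\beta_\delta}(1+\delta s)=O(\delta^2)$ in $L_\infty$. Hence $f_\delta=1+\delta s+O(\delta^2)$ is a probability density with respect to $P$ for small $\delta$. It preserves the randomization probabilities because $f_\delta\perp\mathcal C$. It satisfies (1) with parameter $\beta_\delta$ because $\mathcal R_{\beta_\delta}f_\delta=0$.

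**Step 3: Approximation.** Let $s\in L_2$ satisfy (8), and take bounded $s_k\to s$ in $L_2$. Subtract from $s_k$ its mean and its projection onto $\mathcal C$. This preserves boundedness and convergence. The functions

$$
s_k+\mathcal L(\mathcal R_{\beta^\star}\mathcal L)^{-1}\{(D_t^\top\dot\beta)_{t\le T}-\mathcal R_{\beta^\star}s_k\}
$$

are then bounded, satisfy (8) with the same $\dot\beta$, and converge to $s$. So $V_{\rm eff}(\ell)\ge(\ell^\top\dot\beta)^2/\|s\|^2$ for every nonzero solution of (8).

**Step 4: A least favorable score.** Let $s$ be the element of smallest norm in the closure of $\mathcal G_\ell$. It has mean zero and is orthogonal to $\mathcal G_0$, which contains $\mathcal C$. The linear functional $\nu\mapsto E(s\sum_t\nu_tR_t)$ therefore vanishes on the kernel of $\nu\mapsto\sum_tE(\nu_tD_t)$. It must equal $\dot\beta^\top\sum_tE(\nu_tD_t)$ for some $\dot\beta\in\mathbb R^d$. Thus (8) holds, and $\|s\|^2=\ell^\top\dot\beta$. Step 3 gives $V_{\rm eff}(\ell)\ge\|s\|^2$. ∎

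## B. Proof of Theorem 1

### B.1. Lemmas

Let $\mathcal H_t=\{\nu(S_t)R_t:\nu\in L_2\}$ for $t\ge2$, and let $\mathcal H_1=\{\nu(S_1)R_1:\nu\in L_2\}+\mathcal C$. The last sum is orthogonal, because $\nu R_1$ is a function of $H_2$ and $E(\nu R_1\mid H_1,A_1)=\nu\Delta_1$ does not depend on $A_1$. All these spaces are closed, since $\sigma_t$ is bounded above and away from zero.

We place the treatment scores of *all* decision points in $\mathcal H_1$. The next lemma shows that carryover then needs no separate treatment.

**Lemma 2 (Angles).** *Let $P\in\mathcal P(r)$ and $t\ge2$. If $x\in\mathcal H_t$ and $y\in\mathcal H_1+\dots+\mathcal H_{t-1}$, then $|E(xy)|\le\sqrt{r_t}\,\|x\|\,\|y\|$.*

*Proof.* Write $x=\nu\Delta_t+\nu e_t$. The variable $y$ is a function of $H_t$ plus an element of $\mathcal C$, so it is orthogonal to $\nu e_t$. By (2), $\|\nu\Delta_t\|^2\le r_tE(\nu^2\sigma_t^2)=r_t\|x\|^2$. Apply the Cauchy–Schwarz inequality. ∎

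**Lemma 3 (Norm bounds and their extremals).**

(a) *Let $x_1,\dots,x_T\in L_2$ have partial sums $y_t$, and suppose that $|E(x_ty_{t-1})|\le\sqrt{r_t}\,\|x_t\|\,\|y_{t-1}\|$ for $t\ge2$. Then*

$$
m_T\sum_t\|x_t\|^2/\omega_t\ \le\ \|y_T\|^2\ \le\ M_T\sum_t\|x_t\|^2/\omega_t .
$$

(b) *Write $\lambda^+=M_T$ and $\lambda^-=m_T$. For each sign there is a random vector $Z^\pm=L^\pm\varepsilon$, with $L^\pm$ lower triangular and invertible, that has the following properties. Let $\Sigma^\pm$ be its covariance matrix, and put $w_t^\pm=\omega_t/\Sigma_{tt}^\pm$. Then*

$$
(L_{tt}^\pm)^2=(1-r_t)\Sigma_{tt}^\pm\quad(t\ge2),\qquad \mathbf 1^\top w^\pm=1,\qquad \Sigma^\pm w^\pm=\lambda^\pm\mathbf 1 . \tag{9}
$$

*Proof.* (a) Let $\lambda_t$ denote either $M_t$ or $m_t$, and put $\alpha=\|y_{t-1}\|$ and $b=\|x_t\|$. By (3), the product of $|\lambda_t/\lambda_{t-1}-1|$ and $|\lambda_t/\omega_t-1|$ is $r_t$. Hence

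$$
2\sqrt{r_t}\,\alpha b\le|\lambda_t/\lambda_{t-1}-1|\,\alpha^2+|\lambda_t/\omega_t-1|\,b^2, \tag{10}
$$

with equality when $b=\sqrt{r_t}\,\alpha/|\lambda_t/\omega_t-1|$. Since $\|y_t\|^2$ differs from $\alpha^2+b^2$ by at most $2\sqrt{r_t}\,\alpha b$, we obtain

$$
m_t\Big(\frac{\alpha^2}{m_{t-1}}+\frac{b^2}{\omega_t}\Big)\le\|y_t\|^2\le M_t\Big(\frac{\alpha^2}{M_{t-1}}+\frac{b^2}{\omega_t}\Big).
$$

Induction on $t$ proves (a).

(b) Use $\lambda_t=M_t$ for the plus sign and $\lambda_t=m_t$ for the minus sign. Start with $\zeta_1=\varepsilon_1$, $b_1>0$ and $y_1=b_1\zeta_1$. For $t\ge2$, set

$$
\zeta_t=\pm\sqrt{r_t}\,\frac{y_{t-1}}{\|y_{t-1}\|}+\sqrt{1-r_t}\,\varepsilon_t,\qquad b_t=\frac{\sqrt{r_t}\,\|y_{t-1}\|}{|\lambda_t/\omega_t-1|},\qquad y_t=y_{t-1}+b_t\zeta_t . \tag{11}
$$

Each $\zeta_t$ has norm one, and equality holds in (10). Therefore

$$
\|y_t\|^2=\lambda_tN_t,\qquad\text{where } N_t=\sum_{u\le t}b_u^2/\omega_u. \tag{12}
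$$

Scale $b_1$ so that $N_T=1$, and put $Z_t=\omega_t\zeta_t/b_t$. Then $w_t=b_t^2/\omega_t$ and $w^\top Z=y_T$, and the first two parts of (9) hold.

Part (a) applies to $x_t=c_tZ_t$ for every $c\in\mathbb R^T$. So the quadratic form $c^\top\Sigma c-\lambda_T\sum_tc_t^2/w_t$ is semidefinite. It vanishes at $c=w$ by (12). Its gradient therefore vanishes there, which gives $\Sigma w=\lambda_T\mathbf 1$. ∎

**Lemma 4 (Kantorovich bound).** *Let $G$ be a self-adjoint operator on a Hilbert space with spectrum in $[m,M]\subset(0,\infty)$. If $\langle x,x^\circ\rangle=\langle x^\circ,x^\circ\rangle>0$, then*

$$
\langle x,Gx\rangle\ge\frac{4Mm}{(M+m)^2}\langle x^\circ,Gx^\circ\rangle .
$$

*Proof.* Rescale so that $\langle x^\circ,x^\circ\rangle=1$. The operator inequality $G+MmG^{-1}\le M+m$ and the arithmetic–geometric mean inequality give

$$
\langle x^\circ,Gx^\circ\rangle\langle x^\circ,G^{-1}x^\circ\rangle\le\frac{(M+m)^2}{4Mm}.
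$$

By the Cauchy–Schwarz inequality, $1\le\langle x,Gx\rangle\langle x^\circ,G^{-1}x^\circ\rangle$. Combining the two bounds proves the lemma. ∎

### B.2. The Guarantees

*Part (ii).* Give $\mathcal H_1\times\dots\times\mathcal H_T$ the inner product $\langle x,x'\rangle=\sum_tE(x_tx_t')/\omega_t$. Define the self-adjoint operator $G$ by $\langle x,Gx\rangle=\|\sum_tx_t\|^2$. By Lemmas 2 and 3(a), its spectrum lies in $[m_T,M_T]$.

For $\psi=\sum_t\nu_tR_t+C\in\mathcal G_\ell$, put

$$
x=(\nu_1R_1+C,\ \nu_2R_2,\dots,\nu_TR_T),\qquad x^\circ=(\nu_1^\omega R_1,\dots,\nu_T^\omega R_T).
$$

Since $C$ is orthogonal to $\nu_1^\omega R_1$,

$$
\langle x,x^\circ\rangle=\sum_tE(\nu_tD_t^\top)J_\omega^{-1}\ell=\ell^\top J_\omega^{-1}\ell=\langle x^\circ,x^\circ\rangle. \tag{13}
$$

Lemma 4 gives $\|\psi\|^2\ge K(\omega)V_\omega(\ell)$. Lemma 1 then gives $\operatorname{eff}_\omega(P)\ge K(\omega)$.

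*Part (i).* Now $\omega=\mathbf 1$, and $\nu_t$ and $\sigma_t$ are constants. For the given $\psi$, let $\Gamma$ be the Gram matrix of the unit vectors

$$
C/\|C\|,\ R_1/\sigma_1,\ \dots,\ R_T/\sigma_T,
$$

with the first omitted if $C=0$. We have $R_1\perp C$. By Lemma 2, for $t\ge2$ the squared distance of $R_t/\sigma_t$ from the span of its predecessors is at least $1-r_t$. Hence $\det\Gamma\ge\Pi$.

Let $M$ and $m$ be the extreme eigenvalues of $\Gamma$. Replace both by $(M+m)/2$. The eigenvalues still have average one, so their product is at most one. This gives

$$
\frac{4Mm}{(M+m)^2}\ge\det\Gamma\ge\Pi .
$$

The first inequality is a known trace–determinant bound on the condition number (Merikoski et al., 1997). The coefficient vectors of $\psi$ and $\psi_{\mathbf 1}$ satisfy (13) in the Euclidean inner product. Lemma 4 with $G=\Gamma$, followed by Lemma 1, gives $\operatorname{eff}_{\mathbf 1}(P)\ge\Pi$.

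### B.3. Sharpness

All trials below have the form (4) with $\beta^\star=0$, so they cover both links.

*Part (i) under (WA-2).* Use (5) with $\tau=2A_1-1$, $\sigma_1=\sigma$ and $\sigma_t=1/a_t$ for $t\ge2$. The $R_t$ are uncorrelated, so (WA-2) holds and $V_{\mathbf 1}=(\sigma^{-2}+1-\Pi)^{-1}$. Since $\tau\in\mathcal C$, (6) gives

$$
\psi=\frac1{1-\Pi}\sum_{t\ge2}a_t^2R_t-\tau\in\mathcal G_1,\qquad \|\psi\|^2=\frac\Pi{1-\Pi}. \tag{14}
$$

The efficiency is at most $\|\psi\|^2/V_{\mathbf 1}$, which tends to $\Pi$ as $\sigma\to\infty$.

*Part (i) under (WA-1).* Use (5) with $\tau=\varepsilon_1$, $\sigma_1=1$ and $\sigma_t=\sigma$ for $t\ge2$. There is no carryover, so (WA-1) holds. As $\sigma\to\infty$, we have $V_{\mathbf 1}\to1$. By (6), the function

$$
\Big(R_1-\sum_{t\ge2}a_tR_t/\sigma\Big)\Big/\Big(1-\sum_{t\ge2}a_t/\sigma\Big)\in\mathcal G_1
$$

has squared norm tending to $\Pi$.

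*Part (ii).* Let $S_t=S$ be a baseline variable uniform on $\{+,-,0\}$. In the strata $\pm$, take $Z=Z^\pm$ from Lemma 3(b). In stratum $0$, take $Z=L^0\varepsilon$, where $L^0$ is the lower triangular Cholesky factor of

$$
\Sigma^0=\sigma^2\mathrm{Id}-\Sigma^+-\Sigma^-
$$

and $\sigma$ is large. Condition (2) holds in the strata $\pm$ by (9). It holds in stratum $0$ for large $\sigma$, because $L^0/\sigma\to\mathrm{Id}$. There is no carryover, so (WA-1) holds. The overall covariance of $Z$ is $\sigma^2\mathrm{Id}/3$, so (WA-2) holds.

In the strata $\pm$, the estimating function of $\hat\beta_\omega$ is $(w^\pm)^\top(Z-\beta\mathbf 1)$. By (9), it has variance $\lambda^\pm$ and derivative $-1$. In stratum $0$, the variance and the derivative are both $O(\sigma^{-2})$. Hence $V_\omega\to3(M_T+m_T)/4$ as $\sigma\to\infty$.

Now use the weights $w^\pm/\lambda^\pm$ in the strata $\pm$ and weight zero in stratum $0$. After normalization, this gives an element of $\mathcal G_1$ with squared norm $3M_Tm_T/(M_T+m_T)$. The ratio of this number to $V_\omega$ tends to $K(\omega)$. ∎

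## C. Optimal Discounting

### C.1. Proof of Theorem 2

The number $h_t(z)$ is the larger root of $(\lambda-z)(\lambda-1)=r_tz$. The two roots have sum $z+1$ and product $(1-r_t)z$, and $h_t(z)=zh_t(1/z)$. Consequently,

$$
M_t=\omega_t\,h_t(M_{t-1}/\omega_t),\qquad m_t=\frac{(1-r_t)\,\omega_t}{h_t(\omega_t/m_{t-1})}. \tag{15}
$$

We have $h_t(e^{2x})=e^x\{\cosh x+(\sinh^2x+r_t)^{1/2}\}$, so

$$
\frac{d}{dx}\log h_t(e^{2x})=1+\frac{\sinh x}{(\sinh^2x+r_t)^{1/2}}.
$$

This derivative is positive and strictly increasing. Thus $\log h_t$ is strictly increasing and strictly convex as a function of $\log z$. By (15),

$$
\frac{M_t}{m_t}\ge\frac{h_t\big(\sqrt{M_{t-1}/m_{t-1}}\big)^2}{1-r_t},
$$

with equality if and only if $\omega_t=\sqrt{M_{t-1}m_{t-1}}$. By induction, $M_T/m_T\ge z_T^2$, with equality if and only if this choice is made at every $t\ge2$.

Under that choice, (15) gives $M_tm_t=(1-r_t)M_{t-1}m_{t-1}$, and so $\omega_t=\omega_1\sqrt{\Pi_{t-1}}$. Since $K$ is strictly decreasing in $M_T/m_T$, this identifies the maximizer and the value $K^\star$. For $T\ge3$, the vector $\omega^\star$ is not constant, so $K^\star>K(\mathbf 1)$.

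For the remaining inequality, put $q_t=(z_t+1)^2/(4z_t)$. Then $q_1=1$ and $K^\star=(2q_T-1)^{-2}$. The sum and product of the roots give

$$
z_t+z_{t-1}/z_t=(z_{t-1}+1)/\sqrt{1-r_t}.
$$

Multiplying by $(1+1/z_{t-1})/4$ yields

$$
\frac{q_{t-1}}{\sqrt{1-r_t}}=q_t+\frac{(z_t-z_{t-1})^2}{4z_tz_{t-1}}. \tag{16}
$$

Hence $q_T\le\Pi^{-1/2}$, which gives $K^\star\ge\Pi/(2-\sqrt\Pi)^2$. ∎

### C.2. Proof of Proposition 1

*The discounted weights.* The sequence $z_t$ is increasing. It is uniformly bounded along the limit, because $q_T\le\Pi^{-1/2}$. For $z\ge1$ we have $\{h_t(z)-z\}^2\le r_tz$, so $\max_t(z_t-z_{t-1})\to0$. Therefore $\sum_t(z_t-z_{t-1})^2\to0$. Multiplying (16) by $\sqrt{\Pi_t}$ and summing over $t$ gives $q_T\sqrt\Pi\to1$, which is the first limit.

*The weights $\omega=\mathbf 1$.* Let $f(\lambda)=\lambda-1-\log\lambda$, which is convex and nonnegative. Let $\lambda_t$ denote either $M_t$ or $m_t$. The correlation matrix of the variables $\zeta_t$ in (11) has trace $T$ and determinant $\Pi$. So the values of $f$ at its eigenvalues sum to $-\log\Pi$. By (12), $\lambda_T$ is a Rayleigh quotient of this matrix, and hence $f(\lambda_T)\le-\log\Pi$. It follows that

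$$
-\log K(\mathbf 1)=f(M_T)+f(m_T)-2f\{(M_T+m_T)/2\}\le-2\log\Pi .
$$

Along the limit, the bound on $f(\lambda_T)$ keeps the monotone sequence $\lambda_t$ in a fixed compact subset of $(0,\infty)$. Since $|\lambda_t-\lambda_{t-1}|\le|\lambda_t-1|$, equation (3) gives $(\lambda_t-\lambda_{t-1})^2\le r_t\lambda_{t-1}$. Thus the largest increment tends to zero, and so does the sum of the squared increments. By Taylor's formula and (3),

$$
f(\lambda_t)-f(\lambda_{t-1})=r_t\lambda_{t-1}/\lambda_t+O\{(\lambda_t-\lambda_{t-1})^2\}.
$$

Summing gives $f(\lambda_T)=\sum_tr_t+o(1)\to-\log\pi$. The equation $f(\lambda)=-\log\pi$ is the same as $\lambda e^{1-\lambda}=\pi$. ∎

### C.3. Equal Variances at the Optimum

The following lemma is the link to Theorem 3. It parallels the classical characterization of optimally scaled matrices, whose extreme eigenvectors have components of equal magnitude (Forsythe and Straus, 1955; Golub and Varah, 1974).

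**Lemma 5.** *If $\omega=\omega^\star$, the vectors constructed in Lemma 3(b) satisfy $\Sigma^+_{tt}=\Sigma^-_{tt}$ for all $t$. In particular, $w^+=w^-$.*

*Proof.* Write $z=z_{t-1}$ and $h=h_t(z)$. Then $M_{t-1}=\omega_tz$ and $m_{t-1}=\omega_t/z$. By (15) and the identity $h+(1-r_t)z/h=z+1$,

$$
M_t/\omega_t-1=h-1,\qquad 1-m_t/\omega_t=(h-1)/z .
$$

For either sign, (11) and (12) now give $b_t^2=r_t\omega_tzN_{t-1}/(h-1)^2$. The two sequences $(b_t)$ obey the same recursion and the same normalization, so they are equal. Finally, $\Sigma_{tt}^\pm=\omega_t^2/b_t^2$. ∎

## D. Proof of Theorem 3

On $\mathcal Q_v$ we have $R_t(\beta)=W_tY_{t+1}-\beta$ and $D_t=1$. So $\hat\beta_\omega$ is an average of the $W_tY_{t+1}$ with known weights proportional to $\omega_t/v_t$. It is unbiased, with variance exactly $V_\omega/n$. Theorems 1 and 2 give $\mathcal E_n(v)\ge\mathcal E^\star$.

For the converse, fix $r_t'\in(0,r_t)$ for $t\ge2$, and put $r_1'=0$. In Steps 1–4, all constructions, and the quantities $\Pi$, $a_t$, $\omega^\star$, $M_T$, $m_T$ and $K^\star$, use $r'$ in place of $r$.

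**Step 1: Two types of participant.** We choose finitely supported laws $Q^+$ and $Q^-$ for $Z$. We regard them as the conditional laws given a fair sign $\tau$, called the type, and put $\bar Q=(Q^++Q^-)/2$. We also choose a linear function $s$ of $Z$ and an influence function $\psi$.

In the marginal case, let $Q^\pm$ be the law of $(\sigma_t\zeta_t)_{t\le T}$ in (5) given $\tau=\pm1$, where $\tau$ is independent of all the $\varepsilon_t$. Take $\sigma_1=\sigma$ and $\sigma_t=1/a_t$ for $t\ge2$. Let $s=\sum_tZ_t/\sigma_t^2$, and let $\psi$ be as in (14), with $R_t=Z_t-\beta$. At $\beta=0$,

$$
E\psi^2\cdot Es^2=\Pi\,\{1+\sigma^{-2}/(1-\Pi)\}. \tag{17}
$$

In the moderated case, let $Q^\pm$ be the law of $Z^\pm$ from Lemma 3(b) with $\omega=\omega^\star$. By Lemma 5, the two laws have common variances $\sigma_t^2$ and a common vector $w$. Put

$$
s=\frac{2\,w^\top Z}{M_T+m_T},\qquad \psi=\frac{2M_Tm_T}{M_T+m_T}\cdot\frac{w^\top(Z-\beta\mathbf 1)}{\lambda^\tau}.
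$$

By (9), at $\beta=0$,

$$
E\psi^2\cdot Es^2=\frac{2M_Tm_T}{M_T+m_T}\cdot\frac2{M_T+m_T}=K^\star. \tag{18}
$$

In both cases, $\bar Q$ is invariant under $Z\mapsto-Z$, and $E_{\bar Q}(sZ_t)=1$ for every $t$. Under each $Q^\pm$, the smallest mean squared error in predicting $Z_t$ from $Z_1,\dots,Z_{t-1}$ is $(1-r_t')\sigma_t^2$.

**Step 2: Moving the effect while holding the variances fixed.** Let $Q^\circ$ be uniform on the finite symmetric set $\operatorname{supp}\bar Q\cup\{\mathbf 0,\mathbf 1,-\mathbf 1\}$. Let $\Lambda$ be the signed measure with mass $1/2$ at each of $\pm\mathbf 1$ and mass $-1$ at $\mathbf 0$. For $\eta\in(0,1)$, define

$$
Q_\beta^\pm=(1-\eta)Q^\pm+\eta Q^\circ+\beta\,s\,\bar Q+\beta^2\Lambda,\qquad \bar Q_\beta=(Q_\beta^++Q_\beta^-)/2 .
$$

Fix $\delta>0$ small enough, depending on $\eta$. For $|\beta|\le\delta$, these are probability laws with the same support as $Q^\circ$, and $Q_\beta^\pm\ge(1-\eta)Q^\pm$.

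By symmetry, $E_{\bar Q}(sZ_t^2)=0$. Under $\bar Q_\beta$, the variable $Z_t$ therefore has mean $\beta$ and variance

$$
v_t=(1-\eta)\sigma_t^2+\eta E_{Q^\circ}Z_t^2,
$$

which does not depend on $\beta$. In the moderated case, the same holds under each of $Q_\beta^+$ and $Q_\beta^-$.

Because $Q_\beta^\pm\ge(1-\eta)Q^\pm$, the smallest prediction error of $Z_t$ under $Q_\beta^\pm$ is at least $(1-\eta)(1-r_t')\sigma_t^2$. Take $\eta$ small enough that

$$
(1-\eta)(1-r_t')\sigma_t^2\ge(1-r_t)v_t,\qquad 2\le t\le T. \tag{19}
$$

The Fisher information $\mathcal I(\beta)$ of the family $\bar Q_\beta$ is continuous in $\beta$. Since $\bar Q_0\ge(1-\eta)\bar Q$, it satisfies $\mathcal I(0)\le E_{\bar Q}s^2/(1-\eta)$.

**Step 3: Hiding the type.** Divide $[0,1]$ into $N$ equal intervals, and let $\chi:[0,1]\to\{-1,1\}$ be constant on each. Draw $(X,B)$ and the fair coins $A_1,\dots,A_T$ independently, and set

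$$
\tau=\begin{cases}\chi(X)\,(2A_1-1)&\text{in the marginal case,}\\ \chi(X)\,B&\text{in the moderated case.}\end{cases}
$$

Given these variables, draw $Z$ from $Q_\beta^\tau$ and define the outcomes by (4). Call the resulting law $P_{\chi,\beta}$.

Each $A_t$ is independent of $(H_t,Z_t)$, as (4) requires. For $t=1$ in the marginal case, this holds because $Z_1$ has the same law under $Q_\beta^+$ and $Q_\beta^-$. Step 2 gives $\beta^\star=\beta$ and $E(R_t^2\mid S_t)=v_t$. The bound on the prediction error gives Assumption 1(3) and, together with (19), condition (2). Thus $P_{\chi,\beta}\in\mathcal Q_v$.

Under $P_{\chi,\beta}$, the function $\psi$ of Step 1 belongs to $\mathcal G_1$. Indeed, $\tau\in\mathcal C$ in the marginal case, and $\tau$ is a fair sign determined by $S_t$ in the moderated case. Its second moment, which we call $V(\eta,\beta)$, does not depend on $\chi$ or $N$ and is a polynomial in $(\eta,\beta)$. By Lemma 1,

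$$
V_{\rm eff}\le V(\eta,\beta)\quad\text{at }P_{\chi,\beta}. \tag{20}
$$

**Step 4: The Bayes risk.** Give the $N$ values of $\chi$ independent fair signs. Independently, give $\beta$ the density $\delta^{-1}\cos^2\{\pi\beta/(2\delta)\}$ on $[-\delta,\delta]$, and write $\mathcal I_\delta<\infty$ for the Fisher information of this density.

With probability at least $1-n^2/N$, the $n$ values of $X$ lie in distinct intervals. Condition on any such values, and on all the signs $B$ and all the treatments. These variables are independent of $(\chi,\beta)$. The $n$ types are then independent fair signs. Given $\beta$, the remaining data are therefore $n$ independent draws from $\bar Q_\beta$.

We use the van Trees inequality (Gill and Levit, 1995). For a smooth family with common finite support and a smooth prior vanishing at its endpoints, it states that the Bayes squared error of any estimator is at least the reciprocal of the average Fisher information of the sample plus the information of the prior. Every estimator therefore satisfies

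$$
\sup_{\chi,\,|\beta|\le\delta}E_{P_{\chi,\beta}}(\tilde\beta-\beta)^2\ge\frac{1-n^2/N}{n\sup_{|\beta|\le\delta}\mathcal I(\beta)+\mathcal I_\delta}.
$$

Combining this with (20) and letting $N\to\infty$ gives

$$
\mathcal E_n(v)\le\sup_{|\beta|\le\delta}V(\eta,\beta)\,\Big\{\sup_{|\beta|\le\delta}\mathcal I(\beta)+\mathcal I_\delta/n\Big\}.
$$

**Step 5: Passing to the limit.** The vector $v$ does not depend on $n$ or $\delta$. Letting $n\to\infty$ and then $\delta\to0$, we obtain

$$
\limsup_{n\to\infty}\mathcal E_n(v)\le V(\eta,0)\,\frac{E_{\bar Q}s^2}{1-\eta}.
$$

As $\eta\to0$, the right side tends to (17) in the marginal case and to (18) in the moderated case. Finally, let $\sigma\to\infty$ in (17), and let $r'\to r$. Since $\Pi$ and $K^\star$ are continuous in the shares, $\inf_v\limsup_n\mathcal E_n(v)\le\mathcal E^\star$. ∎
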